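# BAYESIAN LEARNING OF THE VARIANCES OF A HIGH DIMENSIONAL NORMAL DISTRIBUTION FORCES EIGENVALUES APART

Claude

*Autonomous unpublished manuscript*

> Inverse Wishart priors spread out the eigenvalues of a covariance matrix, and the shrinkage inverse Wishart priors of Berger, Sun and Song were designed to remove this effect. We show that the effect is necessary for learning individual variances. Let the dimension $k$ and the sample size $m$ grow with $k/m\to\gamma\in(0,\infty)$. Take any orthogonally invariant prior whose posterior is consistent for one variance, uniformly over covariance matrices with eigenvalues in a fixed interval. If the true eigenvalues stay in a compact subset of the interior of that interval and have a limiting distribution, then the posterior spectrum has exactly the same limit as under a particular inverse Wishart prior. At the identity, this limit has variance $2\gamma$. For arbitrary priors and estimators, uniform consistency for the variance in each direction implies at least the spread of the sample covariance matrix. When $m\to\infty$ and $m<k$, it also implies that $m$ eigenvalues carry asymptotically the whole trace. Finally, we exhibit a change in one variance that shrinkage inverse Wishart posteriors miss entirely and that the moment matched inverse Wishart posterior partly recovers.

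*MSC2020 subject classifications.* Primary 62F15; secondary 60B20, 62C10, 62H12.

*Key words and phrases.* Covariance, inverse Wishart prior, shrinkage priors, posterior consistency, low rank learning.

## 1. Introduction.

A posterior distribution for a covariance matrix is usually asked to answer several questions at once. Some concern the eigenvalues, and others concern the variance of one coordinate or one linear combination. In high dimensions these two uses conflict, and this paper measures the conflict.

Let $Y=(y_1,\dots,y_m)$ consist of independent $N_k(0,\Sigma)$ vectors, and write
$$S=YY',\qquad \hat S=S/m,\qquad \tau(A)=k^{-1}\operatorname{tr}(A).$$
The eigenvalues of $\hat S$ are more dispersed than those of $\Sigma$. Starting with [21], much of the literature has been devoted to pulling them together; see [13] for the case in which $k$ and $m$ are comparable. Inverse Wishart (IW) priors have a similar feature. Their eigenvalue density contains the factor $\prod_{i<j}(\lambda_i-\lambda_j)$, which is absent from the reference prior of [24].

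Berger, Sun and Song [2] removed this factor from the whole IW family, obtaining the *shrinkage inverse Wishart* (SIW) priors. In their experiments SIW did better than IW in every setting tried, except when $\Sigma$ was drawn from the IW prior. For $m<k$, they found that the trace and determinant seemed accessible, while individual variances did not. Yet a sample variance has relative error of order $m^{-1/2}$ whatever the dimension. This suggests looking for a better prior, one that keeps at least part of the SIW shrinkage and also learns variances.

Our main result, Theorem 2, shows that there is no such orthogonally invariant prior when $k/m\to\gamma\in(0,\infty)$. If the posterior is uniformly consistent for $\sigma_{11}$, then at well-conditioned true matrices its limiting eigenvalue distribution is that of the $\mathrm{IW}(k+2,2I)$ posterior. The prior may be improper or hierarchical, may depend on $k$ and $m$, and need not have a density or any moments. Without invariance, and for non-Bayesian estimators, consistency in all directions still forces the dispersion of $\hat S$ (Theorem 1).

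Earlier asymptotic results concern particular priors or give sufficient conditions. Bernstein–von Mises theorems for entries and quadratic forms are proved in [9]. Inconsistency of IW-type posteriors for the whole matrix, when $k$ is not $o(m)$, is proved in [19]. For spiked models, [14] studies the eigenvalue bias of IW posteriors, and [12] obtains rates for a generalized SIW prior. In [25], the eigenvalue distribution is given a Pólya tree prior. We know of no earlier necessary condition on the posterior spectrum that covers all invariant priors.

Two older ideas are close in spirit. One is that a good global estimate can fail when plugged into a linear functional ([4], and [18] for the Bayesian version). The other is the characterization of conjugate priors by linear posterior expectations [8]. Theorem 2 can be viewed as a high dimensional relative of the latter, in which only consistency is assumed.

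Section 2 defines what it means to learn variances and states the main results. Section 3 gives a finite sample inequality, a scenario in which IW does better than SIW, and the consequences for $m<k$. Section 4 describes what remains open. The longer proofs are in the Appendix.

## 2. Priors that learn variances.

### 2.1. *Definition.*

A *rule* produces from $Y$ a positive semidefinite matrix $\tilde\Sigma$, possibly using extra randomization. Its eigenvalues are $\tilde\lambda_1\ge\dots\ge\tilde\lambda_k$. The main example is a draw from a posterior distribution, always assumed to be almost surely proper. Point estimators are also rules. Let $P_\Sigma$ be the joint distribution of $(Y,\tilde\Sigma)$, and let $\|\cdot\|$ be the operator norm.

Limits are taken as $k\to\infty$ and $m=m_k\to\infty$, and rules may depend on $k$. Throughout, $\Sigma_0$ is a sequence of matrices with eigenvalues in a fixed interval $[1/K,K]$, and $P_0=P_{\Sigma_0}$.

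**DEFINITION 1.** A rule *learns variances at* $\Sigma_0$ if there is a $\delta>0$ such that, for every $\varepsilon>0$,
$$\sup_{\Sigma}\ \sup_{|v|=1}\ P_\Sigma\big(|v'\tilde\Sigma v-v'\Sigma v|>\varepsilon\big)\to0, \tag{2.1}$$
where $\Sigma$ ranges over positive definite matrices with $\operatorname{rank}(\Sigma-\Sigma_0)\le1$ and $\|\Sigma-\Sigma_0\|\le\delta$.

The suprema are outside the probability, so only one variance is considered at a time. No rate is required. For a posterior draw, (2.1) is ordinary posterior consistency, holding uniformly.

A prior is *invariant* if it is unchanged by $\Sigma\mapsto O\Sigma O'$ for every orthogonal $O$. This includes the Jeffreys and reference priors, and all IW and SIW priors whose scale matrix is a multiple of $I$.

**REMARK 1.** For an invariant prior, $v$ can be rotated to the first coordinate vector. Hence (2.1) holds if the posterior of the single entry $\sigma_{11}$ is consistent, uniformly over $\Sigma$ with eigenvalues in $[1/K-\delta,K+\delta]$.

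#### 2.1.1. *An inverse Wishart example.*

As in [2], $\mathrm{IW}(\alpha,\beta I)$ has density proportional to $|\Sigma|^{-\alpha}\exp\{-\beta\operatorname{tr}(\Sigma^{-1})/2\}$. For a unit vector $v$, its posterior satisfies
$$v'\tilde\Sigma v\mid Y\ \sim\ \frac{\beta+v'Sv}{\chi^2_{m+2\alpha-2k}},\qquad\text{while}\qquad v'Sv\sim (v'\Sigma v)\,\chi^2_m. \tag{2.2}$$
Thus the proper prior $\mathrm{IW}(k+2,2I)$, which has mean $I$, learns variances at every $\Sigma_0$, however large $k/m$ is.

#### 2.1.2. *Proportional growth.*

Most of our results use the following assumption.

**CONDITION P.** $k/m\to\gamma\in(0,\infty)$, and the empirical eigenvalue distribution of $\Sigma_0$ converges weakly to $F$.

We recall some facts from [15, 20]. Under Condition P, the empirical eigenvalue distribution of $\hat S$ converges in $P_0$-probability to a compactly supported law $\mu$. The function
$$w(z)=\frac{1-\gamma}{z}+\gamma\int\frac{\mu(dx)}{z-x}\qquad\text{satisfies}\qquad z=\frac1{w(z)}+\gamma\int\frac{\lambda\,F(d\lambda)}{1-\lambda w(z)} \tag{2.3}$$
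for $\operatorname{Im}z>0$. It has a limit $w(x)$ at every $x>0$, and on $(0,\infty)$ the law $\mu$ has the continuous density $\rho(x)=-\operatorname{Im}w(x)/(\gamma\pi)$. If $\bar\lambda$ is the mean of $F$, then $\mu$ has mean $\bar\lambda$ and variance $\operatorname{Var}(F)+\gamma\bar\lambda^2$. Also $P_0(\|\hat S\|\le K_1)\to1$, where $K_1=K(2+\sqrt\gamma)^2$.

### 2.2. *A lower bound for arbitrary rules.*

The following lemma, proved in Appendix A.1, converts Definition 1 into a statement about traces.

**LEMMA 1.** *Suppose $m/k$ is bounded and the rule learns variances at $\Sigma_0$. Then, for every continuous $f$ on $[0,\infty)$,*
$$\tau\{(\tilde\Sigma-\hat S)f(S/k)\}\to0\qquad\text{and}\qquad\tau\{(\tilde\Sigma-\hat S)\Sigma_0\}\to0$$
*in $P_0$-probability. Under Condition P, $f(S/k)$ can be replaced by $f(\hat S)$.*

**THEOREM 1.** *Assume Condition P, and consider any rule that learns variances at $\Sigma_0$. Under $P_0$:*

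(a) *for every continuously differentiable convex $\phi$ on $[0,\infty)$,*
$$\tau\{\phi(\tilde\Sigma)\}\ge\int\phi\,d\mu-o_P(1);$$

(b) $\tau\{(\tilde\Sigma-\Sigma_0)^2\}=\tau\{(\hat S-\Sigma_0)^2\}+\tau\{(\tilde\Sigma-\hat S)^2\}+o_P(1)$.

**PROOF.** Let $z_i$ be orthonormal eigenvectors of $\hat S$, with eigenvalues $x_i$. Jensen's inequality and the tangent line inequality give
$$\operatorname{tr}\phi(\tilde\Sigma)\ge\sum_i\phi(z_i'\tilde\Sigma z_i)\ge\sum_i\phi(x_i)+\operatorname{tr}\{(\tilde\Sigma-\hat S)\phi'(\hat S)\}.$$
Lemma 1 now gives (a). It also shows that the cross term $\tau\{(\tilde\Sigma-\hat S)(\hat S-\Sigma_0)\}$ tends to zero, which gives (b). □

The bound in (a) is attained by $\hat S$. By (b), no rule that learns variances improves on $\hat S$ in Frobenius loss, to first order. At $\Sigma_0=I$, the choice $\phi(x)=-\log(x+\eta)$ with $\eta$ small shows that $k^{-1}\log|\tilde\Sigma|$ stays below a negative constant, with probability tending to one. So no rule learns both the variances and the normalized log determinant there.

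### 2.3. *The exact answer for invariant priors.*

Theorem 1 leaves room for a prior that is less dispersed than IW, though not less than $\hat S$. For invariant priors, only one limit is possible.

For $t\ge0$, let $\kappa(t)\in[1,1+\gamma]$ be the solution of
$$\kappa=1+\gamma t\int\frac{x}{\kappa+tx}\,\mu(dx). \tag{2.4}$$
It is unique because the right-hand side is nonincreasing in $\kappa$. By the implicit function theorem, $\kappa$ is analytic near every $t\ge0$. The next theorem is proved in Appendix A.2.

**THEOREM 2.** *Assume Condition P. Consider any sequence of invariant priors whose posteriors learn variances at $\Sigma_0$. Then the empirical distribution of $\tilde\lambda_1,\dots,\tilde\lambda_k$ converges weakly, in $P_0$-probability, to the law $\nu$ on $[0,\infty)$ determined by*
$$\int\frac{\lambda}{1+t\lambda}\,\nu(d\lambda)=\int\frac{x}{\kappa(t)+tx}\,\mu(dx),\qquad t>0. \tag{2.5}$$
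*Moreover, if $\tilde\lambda_i^{\mathrm{IW}}$ are the ordered eigenvalues of a draw from the $\mathrm{IW}(k+2,2I)$ posterior, then*
$$\frac1k\sum_{i=1}^k|\tilde\lambda_i-\tilde\lambda_i^{\mathrm{IW}}|\to0\quad\text{in probability.} \tag{2.6}$$

**COROLLARY 1.** (a) *The law $\nu$ has mean $\bar\lambda$ and variance $\operatorname{Var}(F)+2\gamma\bar\lambda^2$. In particular, $\nu\ne F$.*

(b) *If $\Sigma_0=I$, then $\nu$ has mass $(1-1/\gamma)_+$ at zero and density*
$$\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\gamma\,\lambda(1+\lambda)}\quad\text{on }(\lambda_-,\lambda_+),\qquad\lambda_\pm=\big(\sqrt{1+\gamma}\pm\sqrt{2\gamma}\big)^2. \tag{2.7}$$

**PROOF.** By (2.4), $\kappa(t)=1+\gamma\bar\lambda t+O(t^2)$. The right-hand side of (2.5) is therefore $\bar\lambda-t(\int x^2d\mu+\gamma\bar\lambda^2)+O(t^2)$, and monotone convergence gives (a).

For (b), put $M=\int t\lambda(1+t\lambda)^{-1}d\nu$, so that $\kappa=1+\gamma M$. At $z=-\kappa/t$, (2.5) says that $zw(z)=1-\gamma M$. Equation (2.3), continued to $z<0$, then gives $w=M/(M-1)$. Hence
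$$t(1-M)(1-\gamma M)=M(1+\gamma M).$$
Stieltjes inversion yields (2.7), and $M\uparrow\min(1,1/\gamma)$ as $t\to\infty$ yields the atom. □

The law in (b) is a rescaled limit law of a multivariate $F$ matrix [23], as one expects for an IW posterior. What is new is that every invariant prior satisfying Definition 1 produces it. In terms of the variance of the spectrum, such a posterior overdisperses exactly twice as much as $\hat S$.

## 3. Comparing the IW and SIW posteriors for a variance.

### 3.1. *A finite sample inequality.*

The next result quantifies how much of a change in one variance survives a given amount of shrinkage. For any rule, let
$$V=E_I\big[\tau(\tilde\Sigma^2)-\tau(\tilde\Sigma)^2\big]$$
be the expected variance of its eigenvalues when $\Sigma=I$. For $\hat S$, this equals $V_0=(k-1)(k+2)/(km)$. Write $du$ for the uniform distribution on the unit sphere.

**THEOREM 3.** *Let $k\ge2$, $m\ge1$ and $\vartheta=\theta^2\max(1,m/k)<1$. Every rule with $V<\infty$ satisfies*
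$$\Big|\int E_{I+\theta uu'}\big[u'\tilde\Sigma u-\tau(\tilde\Sigma)\big]\,du\Big|\le\Big(1-\frac1k\Big)|\theta|\,\Big(\frac V{V_0}\Big)^{1/2}(1-\vartheta)^{-3/4}. \tag{3.1}$$

The true value of $u'\Sigma u-\tau(\Sigma)$ is $(1-1/k)\theta$. The rules $r\hat S+(1-r)\tau(\hat S)I$, $0\le r\le1$, attain (3.1) except for the last factor. The proof is of Chapman–Robbins type ([6]; see also [7]), and uses the randomly oriented spike studied in [17].

**PROOF.** Let $\ell_u$ be the likelihood ratio of $I+\theta uu'$ to $I$. A Gaussian integral gives $E_I[\ell_u\ell_v]=(1-\theta^2\zeta^2)^{-m/2}$, where $\zeta=u'v$. The integral in (3.1) equals
$$E_I\operatorname{tr}\Big[\{\tilde\Sigma-\tau(\tilde\Sigma)I\}\int\ell_u\,(uu'-I/k)\,du\Big].$$
By the Cauchy–Schwarz inequality, its square is at most
$$kV\,E\big[(\zeta^2-1/k)(1-\theta^2\zeta^2)^{-m/2}\big],$$
with $u,v$ independent and uniform. In rising factorial notation,
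$$E\zeta^{2n}=\frac{(1/2)_n}{(k/2)_n},\qquad E[(\zeta^2-1/k)\zeta^{2n}]=\frac{2n(k-1)}{k(k+2n)}E\zeta^{2n},$$
and $(m/2)_n/(k/2)_n\le(m/k)\max(1,m/k)^{n-1}$ for $n\ge1$. Expanding in powers of $\theta^2$ bounds the last expectation by
$$\frac{(k-1)m\theta^2}{k^2(k+2)}\sum_{n\ge1}\frac{2n(1/2)_n}{n!}\vartheta^{n-1}=\frac{(k-1)m\theta^2}{k^2(k+2)}(1-\vartheta)^{-3/2}.$$
This is (3.1). □

The same expansion gives
$$E_I\Big(\int\ell_u\,du\Big)^2\le(1-\vartheta)^{-1/2}. \tag{3.2}$$

### 3.2. *A scenario that favors IW.*

Under $\mathrm{SIW}(a,cI)$, one can write $\Sigma=\Gamma\Lambda\Gamma'$, where $\Gamma$ is Haar distributed and the unordered eigenvalues have density proportional to
$$\prod_{i=1}^k\lambda_i^{-a}e^{-c/(2\lambda_i)}. \tag{3.3}$$
The modified reference prior $\pi^{\mathrm{MR}}$ of [2] has $(a,c)=(1-1/(2k),0)$, and the uniform prior $\pi^U$ has $(a,c)=(0,0)$. Both have proper posteriors for $m\ge3$ [2, Table 2]. The following theorem is proved in Appendix A.3.

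**THEOREM 4.** *Let $k/m\to\gamma\in(0,\infty)$ and $\Sigma=\operatorname{diag}(1+\theta,1,\dots,1)$, with $\theta$ fixed and $0<\theta^2<\min(1,\gamma)$. Let the prior be $\mathrm{SIW}(a,cI)$ with fixed $a>1$ and $c>0$, or $\pi^{\mathrm{MR}}$, or $\pi^U$. Then $\tilde\sigma_{11}\to1$ in $P_\Sigma$-probability.*

Thus equal-tailed credible intervals for $\sigma_{11}$, at any fixed level, have coverage tending to zero. The sample variance meanwhile converges to $1+\theta$.

For comparison, the prior $\mathrm{IW}(\alpha,\beta I)$ matched to $\mathrm{SIW}(4,4I)$ in [2, (4.3)] has $\beta/k\to1$ and $2(\alpha-k)/k\to1$. By (2.2), its posterior gives $\tilde\sigma_{11}\to1+\theta/(1+\gamma)$. The limiting error of SIW is larger by the factor $1+1/\gamma$, which is unbounded as $\gamma\to0$. This is compatible with the risk comparisons of [2], which use losses for the whole matrix. Table 1 summarizes the picture.

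**TABLE 1.** *Limits as $k/m\to\gamma$, for small fixed $\theta$*

| Rule | Variance of the limiting spectrum at $\Sigma=I$ | Limit of $\tilde\sigma_{11}$ at $\operatorname{diag}(1+\theta,1,\dots,1)$ |
|---|---|---|
| Posteriors in Theorem 4 | $0$ | $1$ |
| $\hat S$ | $\gamma$ | $1+\theta$ |
| Any invariant posterior that learns variances at $I$ | $2\gamma$ | $1+\theta$ |

### 3.3. *Low rank learning.*

By Section 2.1.1, a proper prior can learn variances even when $m$ is much smaller than $k$. The cost is that the posterior must be nearly singular.

**THEOREM 5.** *Let $m\to\infty$ with $m<k$, and consider any rule that learns variances at $\Sigma_0$. Then, in $P_0$-probability,*
$$\tau(\tilde\Sigma)-\tau(\Sigma_0)\to0\qquad\text{and}\qquad\frac1k\sum_{i>m}\tilde\lambda_i\to0.$$
*If $\limsup m/k<1$, then also $k^{-1}\log|\tilde\Sigma|\to-\infty$.*

**PROOF.** The first limit follows from Lemma 1 with $f=1$. For the second, fix any $s>0$ and let $R=(I+sS/k)^{-1}$. This matrix dominates the projection on the null space of $S$, which has dimension $k-m$. Ky Fan's inequality and Lemma 1 give
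$$\frac1k\sum_{i>m}\tilde\lambda_i\le\tau(\tilde\Sigma R)=\tau(\hat SR)+o_P(1)\le\frac1s+o_P(1),$$
since $SR$ has $m$ nonzero eigenvalues, each at most $k/s$. Now let $s\to\infty$. Finally, by concavity of the logarithm and $\log y\le y$,
$$\frac1k\log|\tilde\Sigma|\le\tau(\tilde\Sigma)+\Big(1-\frac mk\Big)\log\Big(\frac1{k-m}\sum_{i>m}\tilde\lambda_i\Big).\qquad\square$$

So in this regime, the failure to learn variances observed in [2] cannot be repaired by any prior that keeps the normalized log determinant even within a bounded error.

## 4. Generalizations.

Theorem 2 uses invariance in an essential way. For a noninvariant prior that learns variances at $I$, Theorem 1 gives only the lower bound $\gamma$ for the variance of the posterior eigenvalues. We do not know whether such a prior can go below $2\gamma$. Theorem 2 also concerns only the bulk of the spectrum, and only proportional growth.

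All the lower bounds use uniformity over the direction of a rank one perturbation. A prior that singles out the coordinate axes can learn the diagonal entries without learning variances in other directions. The results therefore point to giving up invariance when particular variances are of interest. How much of the SIW shrinkage can then be retained is open.

## APPENDIX

We use Gaussian concentration for Lipschitz functions [5] without further comment. The letter $C$ denotes constants that may change from line to line.

### A.1. Proof of Lemma 1.

If $Z$ is a quadratic form in a centered Gaussian vector, then $EZ^4\le81(EZ^2)^2$ by hypercontractivity [11]. The Paley–Zygmund inequality therefore gives
$$P\{Z^2\ge(EZ)^2/2\}\ge1/324. \tag{A.1}$$

Fix $0<s\le\delta/(2K^2)$. Start with $(Y,\tilde\Sigma)\sim P_0$ and an independent $u\sim N_k(0,I/k)$. Let $Q$ be the distribution obtained by reweighting with $\exp(-s\,u'Su/2)$. Put $R=(I+sS/k)^{-1}$ and $\Phi=\frac12\log|I+sS/k|$. Under $Q$:

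- given $u$, the pair $(Y,\tilde\Sigma)$ has distribution $P_{\Sigma_u}$, where $\Sigma_u=(\Sigma_0^{-1}+suu')^{-1}$;
- given $(Y,\tilde\Sigma)$, the vector $u$ is $N_k(0,R/k)$;
- the pair $(Y,\tilde\Sigma)$ has density $e^{-\Phi}/E_0e^{-\Phi}$ with respect to $P_0$.

Since $R\preceq I$, we have $Q(|u|^2\le2)\to1$. On this event, $\Sigma_0-\Sigma_u$ has rank at most one and norm at most $2sK^2\le\delta$. Applying (2.1) conditionally on $u$, and using $u'Su\sim(u'\Sigma_uu)\chi^2_m$, we obtain $u'(\tilde\Sigma-\hat S)u\to0$ in $Q$-probability. Applying (A.1) conditionally on $(Y,\tilde\Sigma)$ then gives
$$\tau\{(\tilde\Sigma-\hat S)R\}\to0 \tag{A.2}$$
in $Q$-probability.

The gradient of $\Phi$ with respect to $Y$ is $(s/k)RY$, whose squared Frobenius norm is at most $s/4$. Hence $E_0e^{\pm(\Phi-E_0\Phi)}\le e^{sK/8}$. For every event $A$ determined by $(Y,\tilde\Sigma)$, the Cauchy–Schwarz inequality gives
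$$P_0(A)^2\le Q(A)\,E_0e^{\Phi}\,E_0e^{-\Phi}\le e^{sK/4}Q(A).$$
So (A.2) also holds in $P_0$-probability.

Because $m/k$ is bounded, $\|S/k\|\le C$ with probability tending to one. Then $R\succeq(1+sC)^{-1}I$, so (A.2) and $\tau(\hat S)=O_P(1)$ imply $\tau(\tilde\Sigma)=O_P(1)$. The continuous functions $f$ on $[0,C]$ for which the first assertion holds thus form a uniformly closed linear space. This space contains $(1+sx)^{-1}$ for all small $s>0$. Taking successive difference quotients at $s=0$ shows that it contains all polynomials, and hence all continuous functions. Under Condition P, uniform continuity lets us replace $f(\gamma S/k)$ by $f(\hat S)$.

For the second assertion, take $u\sim N_k(0,\Sigma_0/k)$ independent of $(Y,\tilde\Sigma)\sim P_0$. Again $u'(\tilde\Sigma-\hat S)u\to0$ in probability, and (A.1) applies. □

### A.2. Proof of Theorem 2.

Under an invariant prior, the posterior of the eigenvectors given the eigenvalues is a matrix Bingham distribution [10], which does not depend on the prior. Lemma 1 specifies the diagonal of $\tilde\Sigma$ in the eigenbasis of $S$, in an averaged sense. We show that this determines the diagonal of $\tilde\Sigma^{-1}$, and then the spectrum.

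Large dimensional limits of such distributions have been studied through spherical integrals [16, 1], with moment conditions on the matrix in the exponent in the rigorous work. Here that matrix is $\tilde\Sigma^{-1}$, about which nothing is assumed, so we argue directly.

We need three lemmas. In the first two, $x_1,\dots,x_n$ are real, $D$ is a fixed symmetric matrix, and $\Omega=\Gamma D\Gamma'$, where $\Gamma$ has density proportional to
$$\exp\Big(-\frac m2\sum_{i}x_i\Omega_{ii}\Big) \tag{A.3}$$
with respect to Haar measure on the orthogonal group. Reweighting (A.3) by $e^{-r\Omega_{ll}}$ amounts to replacing $x_l$ by $x_l+2r/m$. Principal submatrices are written $\Omega_J$. The first lemma is a form of the known Dunkl-type equations for angular integrals [3].

**LEMMA 2.** *If $G=f(\Omega)$ for a real function $f$, and $i\ne j$, then*
$$m(x_i-x_j)\,E[\Omega_{ij}G_{ij}]=E[G_{jj}-G_{ii}].$$

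**PROOF.** Multiply $\Gamma$ on the left by a rotation in the $(i,j)$ plane. At angle zero, the derivatives of $\Omega_{ii}$, $\Omega_{jj}$ and $G_{ij}$ are $2\Omega_{ij}$, $-2\Omega_{ij}$ and $G_{jj}-G_{ii}$. The Haar integral of $G_{ij}$ times (A.3) does not depend on the angle. Differentiating it gives the result. □

The next lemma compares a whole block of $\Omega$ with one diagonal entry. Its bound does not involve $D$.

**LEMMA 3.** *Let $l\notin J$, and suppose $0<\Delta\le|x_l-x_j|\le K_1$ for all $j\in J$. If all these $x_j$ are less than $x_l$, put $Z=\Omega_{ll}-\lambda_{\min}(\Omega_J)$. If all are greater, put $Z=\lambda_{\max}(\Omega_J)-\Omega_{ll}$. In either case, for $\varepsilon>0$,*
$$P\Big(Z>\frac{2|J|}{m\Delta}+\varepsilon\Big)\le\Big(1+\frac{2|J|K_1}{\Delta}\Big)e^{-m\Delta\varepsilon/4}.$$

**PROOF.** Changing the signs of $x$ and $\Omega$ reduces the second case to the first. Write the Haar matrix as $O\Gamma_1$, where $\Gamma_1$ is Haar and $O$ is an independent Haar matrix acting on the coordinates $J\cup\{l\}$. Under (A.3) and given $\Gamma_1$, the block $\Omega_{J\cup\{l\}}$ again has a distribution of the form (A.3). We may therefore assume that $J\cup\{l\}$ contains all indices.

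Let $M=\Omega-\lambda_{\min}(D)I\succeq0$, so that $Z\le M_{ll}$. Let $G$ be the projection on the kernel of $M$, divided by its rank. Then $MG=0$ and $\operatorname{tr}G=1$. For $0\le r\le m\Delta/4$, put $X=e^{rM_{ll}}$. Lemma 2, with $x_l$ replaced by $x_l-2r/m$, gives
$$0=E[X(MG)_{ll}]=E[XM_{ll}G_{ll}]+\sum_{j\in J}\frac{E[X(G_{jj}-G_{ll})]}{m(x_l-x_j)-2r}.$$
The denominators lie in $[m\Delta/2,mK_1]$. With $y(r)=E[XG_{ll}]$ and $b=2|J|/(m\Delta)$, it follows that
$$y'(r)+\frac{E[X(1-G_{ll})]}{mK_1}\le b\,y(r).$$
Both terms on the left are nonnegative, and $y(0)\le1$. Hence $y(r)\le e^{br}$, and then $EX\le(1+mK_1b)e^{br}$. Markov's inequality at $r=m\Delta/4$ finishes the proof. □

In our applications $\Delta$ is fixed and $|J|\le k=O(m)$, so that
$$Z\le\frac{2|J|}{m\Delta}+Z_1,\qquad\text{where } Z_1\ge0\text{ and } EZ_1^2\to0. \tag{A.4}$$

For a finite measure $\xi$, let $\mathcal H\xi(x)=\mathrm{p.v.}\int\xi(dy)/(x-y)$. We use three standard facts about this Hilbert transform [22]. It agrees almost everywhere with the real part of the boundary value of $\int\xi(dy)/(z-y)$. On $L^2$ densities it is a bounded antisymmetric operator. On such densities, its truncations converge in $L^2$. Put
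$$U=\{x>0:\rho(x)>0\},\qquad p(x)=(1+\gamma)/x.$$

**LEMMA 4.** *For almost every $x\in U$, we have $\gamma\pi\rho(x)\le(K/x)^{1/2}$ and $p(x)-\gamma\mathcal H\mu(x)\ge-K/8$.*

**PROOF.** For $x\in U$, the number $w=w(x)$ is not real, so (2.3) holds at $z=x$. With $I_j=\gamma\int\lambda^j|1-\lambda w|^{-2}dF$, it reads
$$x=\bar w(|w|^{-2}-I_2)+I_1.$$
Taking imaginary and then real parts gives $|w|^{-2}=I_2\ge I_1/K=x/K$. This proves the first bound. Since $\gamma\mathcal H\mu=\operatorname{Re}w-(1-\gamma)/x$ almost everywhere,
$$p-\gamma\mathcal H\mu\ge2/x-(K/x)^{1/2}\ge-K/8.\qquad\square$$

**PROOF OF THEOREM 2.**

*Step 1. Reduction to fixed eigenvalues.* Work in an eigenbasis of $\hat S$, so that $\hat S=\operatorname{diag}(x_1,\dots,x_k)$. Put $\Omega=\tilde\Sigma^{-1}$. For $t\ge0$, let $G=(\Omega+tI)^{-1}\preceq\tilde\Sigma$ and
$$\mu_k=\frac1k\sum_i\delta_{x_i},\qquad\xi_k^t=\frac1k\sum_iG_{ii}\,\delta_{x_i}.$$
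By invariance of the prior, given $Y$ and the eigenvalues $\tilde\Lambda$ of $\tilde\Sigma$, the matrix $\Omega$ has distribution (A.3) with $D=\tilde\Lambda^{-1}$. By Lemma 1, $\xi_k^0\to x\,\mu(dx)$ weakly in probability.

Let $d$ be the bounded Lipschitz distance. There are $\varepsilon_k\to0$ such that, with probability tending to one, the pair $(x,\tilde\Lambda)$ satisfies
$$\max_ix_i\le K_1,\qquad d(\mu_k,\mu)\le\varepsilon_k,\qquad P\{d(\xi_k^0,x\mu)>\varepsilon_k\mid x,\tilde\Lambda\}\le\varepsilon_k.$$
It suffices to prove convergence of the spectrum along every deterministic sequence of such pairs, since the convergence is then uniform over them.

Fix such a sequence. From now on, probabilities refer to (A.3). The total mass $\tau(\tilde\Lambda)$ of $\xi_k^0$ is deterministic and converges to $\bar\lambda$. In particular, $\operatorname{tr}G\le Ck$.

*Step 2. An identity for windows.* Fix $h>0$ and a Lipschitz function $\psi\ge0$ with compact support in $U$. Write
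$$W_s=[s-h,s+h],\qquad N_s=\{i:x_i\in W_s\},\qquad\langle a(s)\rangle=\frac1{2h}\int\psi(s)a(s)\,ds.$$
Define $B_h(x,y)=\langle|1_{W_s}(x)-1_{W_s}(y)|\rangle/(x-y)$, with $B_h(x,x)=0$. This kernel is bounded by $\|\psi\|_\infty/h$ and is continuous off the diagonal.

Let $l=l_k$ be an index such that $x_l$ converges to a point at distance greater than $h$ from the support of $\psi$. Put $q=\Omega_{ll}$, and let $\varphi(q)$ be a polynomial in $e^{-q}$. We claim that
$$E\Big[\varphi(q)\Big\langle\frac1k\operatorname{tr}\{(\Omega_{N_s}+tI)G_{N_s}\}\Big\rangle\Big]=E\Big[\varphi(q)\Big\{\langle\mu_k(W_s)\rangle+\frac km\iint B_h(x,y)\,\xi_k^t(dx)\mu_k(dy)\Big\}\Big]+o(1). \tag{A.5}$$

It is enough to take $\varphi(q)=e^{-rq}$ with $r\ge0$ fixed. From $(\Omega+tI)G=I$,
$$\operatorname{tr}\{(\Omega_{N_s}+tI)G_{N_s}\}=|N_s|-\sum_{i\in N_s,\ j\notin N_s}\Omega_{ij}G_{ij}.$$
Under the weight $e^{-rq}$, Lemma 2 replaces $-\Omega_{ij}G_{ij}$ in expectation by $(G_{ii}-G_{jj})/\{m(x_i-x_j)\}$. The only exception is $j=l$, where the denominator is $m(x_i-x_l)-2r$. Dropping the $2r$ changes the sum by $O(m^{-2})(\operatorname{tr}G+kG_{ll})=O(1)$. Dividing by $k$ and integrating over $s$ gives (A.5).

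If $\xi_k\to\xi$ weakly and $\xi=g\mu$ has no atoms, then the diagonal is $\xi\otimes\mu$-null. Consequently,
$$\iint B_h\,d\xi_k\,d\mu_k\to\iint B_h\,d\xi\,d\mu=\Big\langle\int_{W_s}\int_{W_s^c}\frac{g(x)-g(y)}{x-y}\,\mu(dy)\mu(dx)\Big\rangle. \tag{A.6}$$

*Step 3. The diagonal of $\Omega$.* We show that
$$x_l\to x_*\in U\quad\text{implies}\quad q=\Omega_{ll}\to p(x_*)\text{ in probability.} \tag{A.7}$$
Such indices $l$ exist for every $x_*\in U$, because $\mu_k\to\mu$. Pass to a subsequence along which $q$ converges in distribution, on $[0,\infty]$, to some $q_\infty$.

Choose $\Delta$ with $[x_*-3\Delta,x_*+3\Delta]\subset U$. Let $h\le\Delta/4$ and $s_0=x_*-2\Delta$. Take $\psi$ supported in $[s_0-h,s_0+h]$ with $\langle\mu(W_s)\rangle=1$, and use (A.5) with $t=0$. By (A.6) with $g(x)=x$, the bounded random variable in braces on the right converges in probability to
$$\big\langle\mu(W_s)\{1+\gamma\mu(W_s^c)\}\big\rangle=1+\gamma+O(h).$$
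The bounded random variable $T_k=\langle\xi_k^0(W_s)\rangle$ converges in probability to a constant $T$ with $|T-s_0|\le2h$.

All the relevant $N_s$ lie in $J=\{j:|x_j-s_0|\le2h\}$, and $|J|\le Chm$ for large $k$. By Lemma 3 and (A.4),
$$\big\langle k^{-1}\operatorname{tr}(\Omega_{N_s}G_{N_s})\big\rangle\ge\lambda_{\min}(\Omega_J)\,T_k\ge(q-Ch/\Delta-Z_1)\,T_k.$$
Take $\varphi\ge0$, and bound $q$ in the last expression below by $\min(q,L)$, with $L$ fixed. Letting $k\to\infty$, then $h\to0$, then $\Delta\to0$, gives
$$E\big[\varphi(q_\infty)\{x_*\min(q_\infty,L)-1-\gamma\}\big]\le0.$$
Nonnegative polynomials in $e^{-q}$ are dense in the nonnegative continuous functions on $[0,\infty]$. Taking $L>p(x_*)$ therefore shows that $q_\infty\le p(x_*)$ almost surely.

Now repeat the argument with $s_0=x_*+2\Delta$. The second case of Lemma 3 gives the upper bound $(q+Ch/\Delta+Z_1)T_k$. With $\varphi(q)=e^{-q}$, the function $q\varphi(q)$ is bounded, and we obtain
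$$E\big[e^{-q_\infty}(x_*q_\infty-1-\gamma)\big]\ge0.$$
Hence $q_\infty=p(x_*)$ almost surely, which proves (A.7).

*Step 4. An equation for the resolvent.* Fix $t>K/8$, and pass to a subsequence along which $E\xi_k^t$ converges weakly to some $\xi$. Since $\xi_k^t\le\xi_k^0$, we have $\xi=g\mu$ with $0\le g(x)\le x$. In particular, $\xi$ has no atoms.

Let $\psi$ be supported in a compact interval contained in $U$, and let $h$ be small. For $s$ in this interval, apply Lemma 3 to $J=N_s$ with $\Delta=\sqrt h$, using indices whose $x$-values tend to $s\pm2\sqrt h$. Together with (A.7), this gives
$$P\big(\|\Omega_{N_s}-p(s)I\|>C\sqrt h\big)\to0, \tag{A.8}$$
with $C$ independent of $s$ and $h$.

In (A.5), take $\varphi(q)=e^{-q}$, with $x_l$ tending to a fixed $x_*\in U$ to the left of the interval. Then $e^{-q}$ converges in probability to the positive constant $e^{-p(x_*)}$. By Lemma 3 and (A.4), $e^{-q}\|\Omega_{N_s}\|$ is bounded in $L^2$, uniformly in $s$ and $k$. Also $\operatorname{tr}G_{N_s}\le|N_s|/t$. Hence (A.8) lets us replace $\Omega_{N_s}$ by $p(s)I$ in (A.5), with a limiting error of at most $C\sqrt h$. Using (A.6),
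$$\Big|\big\langle(p(s)+t)\,\xi(W_s)-\mu(W_s)\big\rangle-\gamma\iint B_h\,d\xi\,d\mu\Big|\le C\sqrt h. \tag{A.9}$$

As $h\to0$, the first term tends to $\int\psi\{(p+t)g-1\}\,d\mu$. For the second, let $\chi_h(y)=\operatorname{sign}(y)/\max(|y|,2h)$. The set of $s$ with $x\in W_s$ and $y\notin W_s$ has length $\min(|x-y|,2h)$. Since $\psi$ is Lipschitz,
$$B_h(x,y)=\{\psi(x)+\psi(y)+O(h)\}\,\chi_h(x-y).$$
The $O(h)$ term contributes nothing in the limit, because $h|\chi_h|\le1/2$ and $h\chi_h\to0$ pointwise. The kernel $\chi_h(y)$ is the average over $\varepsilon\in(0,2h)$ of the truncated kernels $y^{-1}1_{\{|y|>\varepsilon\}}$. Both $\mu$ and $\xi$ have bounded densities near the support of $\psi$. So $\chi_h*\mu\to\mathcal H\mu$ and $\chi_h*\xi\to\mathcal H\xi$ in $L^2$ of that support, and
$$\iint B_h\,d\xi\,d\mu\to\int\psi\,\{g\,\mathcal H\mu-\mathcal H(g\mu)\}\,d\mu.$$
As $\psi$ is arbitrary, for almost every $x\in U$,
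$$\{p(x)+t\}g(x)-1=\gamma\ \mathrm{p.v.}\!\int\frac{g(x)-g(y)}{x-y}\,\mu(dy). \tag{A.10}$$

*Step 5. Solving the equation.* Let $g_*(x)=x/(\kappa+tx)$, with $\kappa=\kappa(t)$. For $g=g_*$, the two sides of (A.10) are
$$\frac{1+\gamma-\kappa}{\kappa+tx}\qquad\text{and}\qquad\frac{\gamma}{\kappa+tx}\int\frac{\kappa}{\kappa+ty}\,\mu(dy),$$
and these agree by (2.4).

Put $f=g-g_*$, so that $|f(x)|\le x$. By Lemma 4, the measure $f\mu$ has the bounded, compactly supported density $f\rho$. Subtracting the two equations gives
$$(p+t-\gamma\mathcal H\mu)f=-\gamma\,\mathcal H(f\mu)\quad\text{almost everywhere on }U.$$
Multiply by $f\rho$ and integrate. The right-hand side gives zero, by antisymmetry of $\mathcal H$. The left-hand side is at least $(t-K/8)\int f^2\rho\,dx$, by Lemma 4. Hence $g=g_*$ almost everywhere with respect to $\mu$.

The total mass of $\xi_k^t$ is $k^{-1}\sum_i\tilde\lambda_i/(1+t\tilde\lambda_i)$. We have shown that it converges to the right-hand side of (2.5) for every $t>K/8$. The empirical distributions of the $\tilde\lambda_i$ are tight, because their means are bounded. Any limit point satisfies (2.5) for $t>K/8$, and by analyticity for all $t>0$. This determines its Stieltjes transform, so there is a unique limit $\nu$.

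Finally, letting $t\downarrow0$ in (2.5) shows that $\nu$ has mean $\bar\lambda=\lim\tau(\tilde\Lambda)$. The convergence therefore also holds in the Wasserstein-1 distance. By Section 2.1.1, the same conclusion applies to $\mathrm{IW}(k+2,2I)$, and the triangle inequality gives (2.6). □

### A.3. Proof of Theorem 4.

We first show that, for a constant $K_2$,
$$P_I(\|\tilde\Sigma\|\le K_2)\to1\qquad\text{and}\qquad\tau\{(\tilde\Sigma-I)^2\}\to0\text{ in }P_I\text{-probability.} \tag{A.11}$$
Given $(Y,\Gamma)$, the unordered eigenvalues are independent and distributed as $\{c+(\Gamma'S\Gamma)_{ii}\}/\chi^2_{m+2a-2}$. A chi-squared tail bound and a union bound give the first claim, with $K_2=2(2+\sqrt\gamma)^2$.

For the second claim, fix $\varepsilon>0$ and let
$$A=\{\Sigma:\|\Sigma\|\le K_2,\ \tau\{(\Sigma-I)^2\}\ge\varepsilon\},\qquad \mathcal E=\{|\tau(\hat S)-1|\le\eta,\ |\tau(\hat S^2)-1-\gamma|\le\eta\}.$$
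Then $P_I(\mathcal E)\to1$. Under $P_\Sigma$, the two statistics in $\mathcal E$ have means $\tau(\Sigma)$ and $(1+1/m)\tau(\Sigma^2)+(k/m)\tau(\Sigma)^2$. For $\eta$ small and $k$ large, if $\Sigma\in A$ then at least one of these means differs from its target in $\mathcal E$ by more than $2\eta$.

For $\|\Sigma\|\le K_2$, the statistics $\tau(\hat S)^{1/2}$ and $\tau(\hat S^2)^{1/4}$ are Lipschitz functions of $\Sigma^{-1/2}Y$, with constants at most $K_2^{1/2}m^{-1/2}k^{-1/4}$, and they have bounded means. Hence, for some $c_1>0$,
$$\sup_{\Sigma\in A}P_\Sigma(\mathcal E)\le C\exp(-c_1k^{3/2}).$$

Use (3.3) as an unnormalized prior. In all three cases it gives $A$ mass at most $(Ck)^k$. It gives mass at least $(Ck^2)^{-k}$ to the set where all $\lambda_i\in[1,1+k^{-2}]$. On that set, the likelihood ratio relative to $I$ is at least $|\Sigma|^{-m/2}\ge e^{-m/(2k)}$. Bounding the numerator and denominator of the posterior probability separately,
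$$E_I[1_{\mathcal E}\,\pi(A\mid Y)]\le\exp(Ck\log k-c_1k^{3/2})\to0.$$
This proves (A.11).

Since $\theta^2<\min(1,\gamma)$, we have $\limsup\vartheta<1$. By (3.2) and the Cauchy–Schwarz inequality, (A.11) also holds under the mixture $\int P_{I+\theta uu'}\,du$.

Now apply Theorem 3 to the bounded rule $T=(\tilde\Sigma-I)^2\,1_{\{\|\tilde\Sigma\|\le K_2\}}$. For this rule $V\to0$, and the mixture expectation of $\tau(T)$ tends to zero. Therefore
$$\int E_{I+\theta uu'}[u'Tu]\,du\to0.$$
On $\{\|\tilde\Sigma\|\le K_2\}$ we have $(u'\tilde\Sigma u-1)^2\le u'Tu$. So $u'\tilde\Sigma u\to1$ in probability when $u$ is uniform and $(Y,\tilde\Sigma)\sim P_{I+\theta uu'}$. By invariance of the prior, the distribution of $u'\tilde\Sigma u$ under $P_{I+\theta uu'}$ does not depend on $u$. Taking $u$ to be the first coordinate vector completes the proof. □
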